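# How Much Does the Terminal State of SGD Reveal? Matching Information Bounds and the Limits of the SDE Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mao (2024) replace SGD by a stochastic differential equation (SDE) and bound the mutual information between the terminal state and the training sample by a log-determinant $\mathcal J$. We determine how far this estimate extends to SGD itself, with no added noise, in the Gaussian quadratic model. With $n$ examples, $d$ parameters, batch size $b$ and learning rate $\eta$, we prove matching lower and upper bounds
$$I(W;S)=\mathcal J+\sum_{k=1}^d\Big(\theta_k-\log\frac nd\Big)_++O(d\log\log n),$$
where $\theta_k$ is essentially $\eta/b$ times the $k$-th tail sum of the Hessian eigenvalues. The formula holds for every spectrum in a polynomial range, until $\theta_1$ is within an additive constant of the point where the information becomes infinite. We also show that $I(W;S)/\mathcal J\to1$ when $\eta\operatorname{tr}(H)/b\to0$, and that the ratio can grow exponentially in $\eta\operatorname{tr}(H)/b$.

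## 1 Introduction

The expected generalization error of a learning algorithm is controlled by the mutual information (MI) between its output and its training sample (Russo and Zou, 2016; Xu and Raginsky, 2017). Applying this to SGD is difficult, because mini-batch noise is discrete and the MI may be infinite. A common remedy is to analyze a different algorithm. Neu et al. (2021), Wang and Mao (2022), Dupuis et al. (2025) and Peng et al. (2026) perturb the weights with auxiliary Gaussian noise.

Wang and Mao (2024) instead replace the mini-batch noise by Gaussian noise with the same covariance. Near a quadratic minimum, the resulting SDE has a Gaussian steady state. Its MI is at most a log-determinant $\mathcal J$ that compares two weight covariances. They transfer the bound to SGD through a residual term, which experiments suggest is small.

The natural improvement would remove the SDE and prove the same information bound for SGD. We determine when this is possible, and what must be added when it is not. We use the model most favorable to the SDE: the loss is exactly quadratic, the population gradient noise is exactly Gaussian, and the residual term for the training loss is zero. Our contributions are as follows.

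- We prove a lower bound on the MI of SGD that exceeds $\mathcal J$ by an explicit function of the Hessian spectrum (cf. Theorem 3.1). For isotropic Hessians, the MI is exponentially larger than $\mathcal J$ once $\eta\operatorname{tr}(H)/b$ is large (cf. Theorem 3.2).
- We prove a matching upper bound (cf. Theorem 4.1). The two bounds reveal an intermediate phase in which the steady state has a density but carries order $d\log n$ additional nats. We compute the leading constant (cf. Corollary 4.1).
- When $\eta\operatorname{tr}(H)/b$ is small, we show that $\mathcal J$ equals the MI of SGD up to $O(d^2/n)$ (cf. Theorem 4.2). The terminal-state generalization bound then holds for SGD with no residual term (cf. Corollary 4.2).

## 2 Preliminary

**Notation.** Logarithms are natural. We write $\mathsf H$ for Shannon entropy and $h$ for differential entropy, with $h=-\infty$ when there is no density. The indicator vector of $B\subseteq[n]$ is $\mathbf 1_B$, and $j\wedge k=\min(j,k)$.

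**Expected Generalization Error.** Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d. from $\mu$, and let $W$ be the learned parameter. For an evaluation loss, $\mathcal E$ denotes the expected population risk of $W$ minus its expected empirical risk.

**Lemma 2.1** (Xu and Raginsky, 2017, Theorem 1). *If the evaluation loss is $R$-subgaussian under $\mu$ at every $w$, then $|\mathcal E|\le\sqrt{2R^2I(W;S)/n}$.*

Recall that $I(W;S)=\inf_P\mathbb E\,\mathrm{D_{KL}}(Q_{W|S}\|P)$. A lower bound on the MI therefore applies to every data-independent prior, including priors that depend on $\mu$.

**SGD and SDE.** The training loss and the data distribution are
$$\ell(w,z)=\tfrac12(w-z)^{\mathsf T}H(w-z),\qquad \mu=\mathcal N(0,\Gamma),$$
where $H$ and $\Gamma$ are commuting positive-definite $d\times d$ matrices. The choice $\Gamma=H^{-1}$ makes the population gradient noise covariance equal to the Hessian.

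Each SGD step uses an independent, uniformly random $b$-subset of $[n]$. We number these batches backwards in time, so $B_0$ is the most recent. The terminal, or steady, state is
$$W=\sum_{t\ge0}(\mathrm I_d-\eta H)^t\,\frac{\eta H}{b}\sum_{i\in B_t}Z_i .\tag{1}$$
Write $\Lambda_S=\operatorname{Cov}(W\mid S)$ and $\Lambda_\mu=\operatorname{Cov}(W)$.

The discretized SDE has steady state $\mathcal N(\bar Z,\Lambda_S)$, where $\bar Z$ is the sample mean. Thus the two algorithms have the same conditional mean and covariance. Under $\ell$, both have generalization error $\operatorname{tr}(H\Gamma)/n$.

**The Terminal-State Bound.** The proof of Theorem 4.1 of Wang and Mao (2024) bounds the MI of the SDE by
$$\mathcal J\triangleq\tfrac12\,\mathbb E\log\det\big(\Lambda_S^{-1}\Lambda_\mu\big).$$
As in that proof, we read their $\operatorname{tr}\log$ as $\log\det$.

**Spectral Quantities.** Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $H$. Define
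$$\lambda_j=1-\eta\sigma_j,\qquad m_j=\frac b{\log(1/\lambda_j)},\qquad\theta_k=\sum_{j\ge k}\frac1{m_j},\qquad\theta=\theta_1,$$
$$\Phi=\sum_{k=1}^d\Big(\theta_k-\log\frac nd\Big)_+ .$$
Direction $j$ forgets an example after about $m_j$ further examples have been drawn. The following assumption is in force throughout.

**Assumption 1.** For a fixed $\epsilon\in(0,1)$, we have $b,d\le n^{1-\epsilon}$ and $n^{-1/\epsilon}\le\eta\sigma_j\le1/2$ for all $j$. The sample size $n$ is sufficiently large in terms of $\epsilon$.

The positive constants $c,C$ depend only on $\epsilon$ and may change between occurrences. Under Assumption 1,
$$\eta\operatorname{tr}(H)/b\le\theta\le1.4\,\eta\operatorname{tr}(H)/b.$$

## 3 Lower Bounds Via Training Trajectories

Given $S$, the terminal state is a function of the batch history. If a short description of that history predicts $W$ accurately, then $h(W\mid S)$ is small and the MI is large. We describe which examples were drawn recently and approximately when, recording the most recent times most precisely.

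**Theorem 3.1.** *We have*
$$I(W;S)\ge\mathcal J+\Phi-Cd\log\log n.$$
*Moreover, $I(W;S)=\infty$ if $\theta>\log(n/b)+1$.*

**Remark 3.1.** The second statement is the classical comparison of entropy with volume contraction. The new part is $\Phi$, which becomes positive at $\theta=\log(n/d)$. When $b\ll d$, this is well before the classical obstruction applies.

The relative accuracy of $\mathcal J$ is lost earlier still.

**Theorem 3.2.** *If $H$ is a multiple of $\mathrm I_d$ and $\theta\ge C$, then $I(W;S)\ge c\,e^{c\theta}\mathcal J$.*

Wang and Mao's small-step condition is $\eta\sigma_1\ll2$. In the isotropic case $\theta\approx\eta\sigma_1d/b$, so that condition leaves $\theta$ unrestricted in high dimension.

## 4 Matching Upper Bounds Via Terminal State

The description used for Theorem 3.1 is optimal to leading order.

**Theorem 4.1.** *If $\theta\le\log(n/b)-C$, then*
$$\big|I(W;S)-\mathcal J-\Phi\big|\le Cd\log\log n.$$

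The proof counts the histories whose weights on the examples nearly agree with those of the true history, in all eigendirections at once. No exceptional set of learning rates is excluded.

**Corollary 4.1.** *Let $H$ be a multiple of $\mathrm I_d$. Let $d=n^{\delta+o(1)}$, $b=n^{\gamma+o(1)}$ and $\theta=\vartheta\log n$, with fixed $0\le\gamma<\delta<1$ and $\vartheta>0$. Then $\mathcal J=O(d^2/n)$, while*
$$\lim_{n\to\infty}\frac{I(W;S)}{d\log n}=\begin{cases}0,&\vartheta\le1-\delta,\\[2pt]\dfrac{(\vartheta-1+\delta)^2}{2\vartheta},&1-\delta<\vartheta<1-\gamma,\\[6pt]\infty,&\vartheta>1-\gamma.\end{cases}$$

For example, take $H=\Gamma=\mathrm I_d$, $b=1$, $d=\lfloor n^{1/3}\rfloor$ and $2/3<\vartheta<1$. The three conditions in Lemma 4.1 of Wang and Mao (2024) then hold exactly or asymptotically: $H$ commutes with $\Lambda_S$, the empirical gradient covariance approaches $H$ in operator norm, and $\eta\sigma_1\to0$. The MI of the SDE tends to zero, but that of SGD is of order $n^{1/3}\log n$.

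For small $\theta$, the error term improves greatly.

**Theorem 4.2.** *If $\theta\le c$, then*
$$|I(W;S)-\mathcal J|\le C\frac{d^2}n\le2C\Big(\theta+\frac dn\Big)\mathcal J.$$

Combining this with Lemma 2.1 removes the SDE from the terminal-state bound.

**Corollary 4.2.** *If $\theta\le c$, then for every $R$-subgaussian evaluation loss, SGD satisfies*
$$|\mathcal E|\le\sqrt{\frac{2R^2}n\big(1+C(\theta+d/n)\big)\mathcal J}.$$

By Theorem 3.2, no inequality $I(W;S)\le C\mathcal J$ holds uniformly over an unbounded range of $\theta$. The trace condition therefore has the optimal order.

The results also describe long finite runs from a random initialization.

**Lemma 4.1.** *Let $W_T$ be the $T$-th SGD iterate started from an independent $W_0\sim\mathcal N(0,\Lambda_0)$ with $\Lambda_0\succ0$. Then*
$$I(W;S)\le\liminf_T I(W_T;S)\le\limsup_TI(W_T;S)\le I(W;S)+\tfrac12\log\det(\mathrm I_d+\Lambda_0^{-1}\mathbb E\Lambda_S).$$

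Table 1 collects the main results.

*Table 1: The information in the terminal state of SGD.*

| Result | Range | $I(W;S)$ | Hessian |
|---|---|---|---|
| Theorem 4.2 | $\theta\le c$ | $(1+O(\theta+d/n))\mathcal J$ | any |
| Theorem 3.2 | $\theta\ge C$ | at least $ce^{c\theta}\mathcal J$ | isotropic |
| Theorems 3.1, 4.1 | $\theta\le\log(n/b)-C$ | $\mathcal J+\Phi+O(d\log\log n)$ | any |
| Theorem 3.1 | $\theta>\log(n/b)+1$ | $\infty$ | any |

## 5 Other Related Literature

The steady-state covariance of SGD was studied by Mandt et al. (2017) and Liu et al. (2021). Seo (2026) gives a recent sharp Gaussian approximation of the stationary law. Closeness in moments or in transport distance does not by itself control entropy.

Camuto et al. (2021) treat SGD as an iterated function system and bound the dimension of its invariant measure by a ratio of batch entropy to contraction. Maclaurin et al. (2015) track entropy through the Jacobians of the updates. The infinite case of Theorem 3.1 uses these ideas. We know of no earlier evaluation of the MI in the intermediate phase.

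The closest technical work is Reeves (2016), on Gaussian projections of a random vector. We borrow its two-copy second-moment identity and its conditioning on typical norms. Its general entropy bound (Theorem 2 there) requires added Gaussian noise and grows exponentially in the number of projections. For the vectors generated by SGD, Theorem 4.2 needs no added noise and allows $n^{1-\epsilon}$ projections.

Lemma A.2(a) is an entropy form of the energy method for projections (Kaufman, 1968). The threshold $d\approx m\log(n/m)$ parallels those for sparse regression (Reeves et al., 2019) and for superposition codes with exponentially decaying power (Joseph and Barron, 2014).

## 6 Limitations and Future Works

Our lower bounds concern information. They limit MI and KL-based analyses, and do not show that SGD overfits. We assume $d\le n^{1-\epsilon}$ and a Hessian shared by all examples. With rank-one per-example Hessians, stability typically restricts $\theta$ to $O(1)$, and extending Theorem 4.2 to that setting remains open. We also leave open the constant-width window around $\theta=\log(n/b)$.

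# Supplementary Material

## A Some Useful Facts

Put $L=\log n$. Both $I(W;S)$ and $\mathcal J$ are unchanged by invertible linear maps of $W$ and of the examples. After diagonalizing $H$ and $\Gamma$ and rescaling, Eq. (1) becomes
$$W_j=\langle a_j,Z^j\rangle,\qquad a_j=\sum_{t\ge0}\lambda_j^t\mathbf 1_{B_t}\in\mathbb R^n,$$
where the data columns $Z^1,\dots,Z^d$ are independent $\mathcal N(0,\mathrm I_n)$ vectors. We omit $j$ when discussing one direction. Primes denote an independent copy of the batches, and $\mathbb E',\mathbb P'$ average over that copy alone.

The centered vector $\bar a=a-\mathbb Ea$ has zero coordinate sum. Since $\lambda=e^{-b/m}\ge1/2$,
$$m>b,\qquad\frac b{2m}\le1-\lambda\le\frac bm,\qquad \frac m4\le\tau^2\triangleq\mathbb E\|\bar a\|^2=\frac{b(1-b/n)}{1-\lambda^2}\le\frac b{1-\lambda^2}\le m.$$
In particular, $\theta\le d/b$. Set
$$v=\bar a/\tau,\qquad\beta=\|v\|^2-1,\qquad\xi=\langle v,v'\rangle,\qquad\bar m=\min(m,n^{1-\epsilon/2}),$$
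$$V_j=\langle v_j,Z^j\rangle,\qquad\Delta=\tfrac d2\log(2\pi e)-h(V\mid S)\in[0,\infty].$$
Because $\theta_k$ decreases in $k$,
$$\Phi=\max_{0\le k\le d}\Big\{\sum_{j=1}^d\frac{j\wedge k}{m_j}-k\log\frac nd\Big\}.\tag{2}$$

The first lemma reduces our task to estimating $\Delta$.

**Lemma A.1.** *We have $\mathbb E\beta^2\le2/(n-1)$ and $I(W;S)=\mathcal J+\Delta+O(d^2/n)$. Moreover,*
$$\frac{d^2}{2(n\theta+d)}\le\mathcal J\le\frac4n\sum_jm_j+C\frac{d^2}n.$$

*Proof.* Each centered batch indicator has squared norm $b(1-b/n)$ and is isotropic on the zero-sum hyperplane. Expand $\|\bar a\|^2$ as a double sum over time. The diagonal terms sum to $\tau^2$. The terms for distinct unordered pairs of times are uncorrelated, and each inner product has variance $b^2(1-b/n)^2/(n-1)$. This gives the first claim.

Let
$$\mathcal J_0=\frac12\sum_j\log\frac{\mathbb E\|a_j\|^2}{\tau_j^2}=\frac12\sum_j\log\Big(1+\frac b{n-b}\cdot\frac{1+\lambda_j}{1-\lambda_j}\Big).$$
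Conditioning on the batches, and using Gaussian maximality of entropy, gives
$$\tfrac12\sum_j\mathbb E\log(2\pi e\|a_j\|^2)\le h(W)\le\tfrac12\sum_j\log(2\pi e\,\mathbb E\|a_j\|^2).$$
The cross terms in $\|a\|^2$ are nonnegative, so $\|a\|^2\ge\tau^2$. Also $\|a\|^2=\|\bar a\|^2+\|\mathbb Ea\|^2$. Hence $\|a\|^2\ge\frac12\mathbb E\|a\|^2$.

Since $\log y\ge(y-1)-(y-1)^2$ for $y\ge1/2$, the two bounds on $h(W)$ differ by at most $d/(n-1)$. As $h(W\mid S)=h(V\mid S)+\sum_j\log\tau_j$, we obtain $I(W;S)=\mathcal J_0+\Delta+O(d/n)$.

Next, $\mathcal J-\mathcal J_0=-\frac12\mathbb E\log\det\operatorname{Cov}(V\mid S)$, which is nonnegative by Jensen's inequality. This covariance is the entrywise product of the unbiased sample covariance $\hat\Sigma$ and the correlation matrix with entries
$$\sqrt{(1-\lambda_j^2)(1-\lambda_l^2)}\big/(1-\lambda_j\lambda_l).$$
By Oppenheim's inequality, its determinant is at least $\det\hat\Sigma$. By Bartlett's decomposition, $\det\hat\Sigma$ is distributed as $\prod_{j\le d}\chi^2_{n-j}/(n-1)$. Using $\mathbb E[1/\chi^2_r]=1/(r-2)$,
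$$0\le\mathcal J-\mathcal J_0\le\tfrac12\sum_j\log\frac{n-1}{n-j-2}\le Cd^2/n.$$

Finally, the $j$-th logarithm in $\mathcal J_0$ lies between $1/(1+n/m_j)$ and $8m_j/n$. Summing, with Cauchy–Schwarz for the lower bound, finishes the proof. ∎

Let $q$ be the mixture of the standard normal and Cauchy densities with weights $1-1/n$ and $1/n$. For $G\sim\mathcal N(0,1)$, define
$$K(v,v')=\frac{\mathbb E_G[1/q(\omega G)]}{\sqrt{2\pi}\,\|v-v'\|},\qquad\omega^2=\frac{\|v\|^2\|v'\|^2-\langle v,v'\rangle^2}{\|v-v'\|^2}\le\|v\|^2.$$

**Lemma A.2.** *Let $(v_j)$ be any bounded random vectors independent of $S$, with $v_j\ne v_j'$ almost surely. Let $V_j=\langle v_j,Z^j\rangle$.*

*(a) We have $-h(V\mid S)\le\mathbb E\log\mathbb E'\prod_j(\sqrt{2\pi}\|v_j-v_j'\|)^{-1}$.*

*(b) If $\|v_j\|^2\ge3/4$ for all $j$ and $\mathbb E\prod_j\|v_j-v_j'\|^{-1}<\infty$, then*
$$-h(V\mid S)\le-\tfrac12\sum_j\mathbb E\log(2\pi e\|v_j\|^2)+\log\mathbb E\prod_jK(v_j,v_j').$$

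*Proof.* Add independent $\mathcal N(0,\delta^2\mathrm I_d)$ noise to $V$. Call the result $V^\delta$, and let $p$ be its density given $S$. Lower semicontinuity of relative entropy with respect to $P_S\otimes\mathcal N(0,\mathrm I_d)$ gives
$$-h(V\mid S)\le\liminf_{\delta\to0}\mathbb E\log p(V^\delta).$$
For (a), apply Jensen's inequality conditionally on $(v_j)$, using
$$\mathbb E[p(V^\delta)\mid(v_j)]=\mathbb E'\prod_j\big(2\pi(\|v_j-v_j'\|^2+2\delta^2)\big)^{-1/2}.$$

For (b), Jensen's inequality gives
$$\mathbb E\log p(V^\delta)\le\sum_j\mathbb E\log q(V_j^\delta)+\log\mathbb E\int p^2/q^{\otimes d}.$$
By Gibbs' inequality given $v_j$, the $j$-th summand is at most $-\frac12\mathbb E\log(2\pi e\|v_j\|^2)$.

Write $p^2$ using two copies of $(v_j)$ and average over $S$. In each coordinate, this yields the joint Gaussian density of the two noisy projections on the diagonal. That density is the density of their difference at zero, times the conditional density of one projection given zero difference. Its integral against $1/q$ therefore tends to $K(v_j,v_j')$. Dominated convergence applies because $1/q(z)\le\pi n(1+z^2)$. ∎

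**Lemma A.3.** *For $0<s\le\bar m/4$, we have $\mathbb E\|v-v'\|^{-s}\le n^{Cs}$.*

*Proof.* First suppose $m=\bar m$. Put $k=\lceil2Lm/b\rceil$, so that $n^{-2}/2\le\lambda^k\le n^{-2}$. Let $Q(r)=\sup_y\mathbb P(\|a-y\|_\infty\le r)$.

Suppose $\|a-y\|_\infty\le r\lambda^{2k}$ with $r\le1$, and let $A=\{i:y(i)\ge\lambda^k/2\}$. The batches $B_0,\dots,B_{k-1}$ lie in $A$. An index absent from $B_0,\dots,B_{2k-1}$ has $y(i)\le(1+2m)\lambda^{2k}<\lambda^k/2$, so $|A|\le2bk$.

The first $k$ batches lie in a fixed set of this size with probability at most $(2bk/n)^{bk}\le e^{-2bk}$. Given the first $2k$ batches, the remainder of $a$ is $\lambda^{2k}$ times an independent copy of $a$. Therefore
$$Q(r\lambda^{2k})\le e^{-2bk}Q(r)=(\lambda^{2k})^mQ(r).$$
Iteration gives $Q(r)\le(4n^4r)^m$ for all $r>0$. Integrating, $\mathbb E\|a-y\|^{-m/2}\le2(4n^4)^{m/2}$ for every $y$.

If $m>\bar m$, condition on all batches whose time is not a multiple of $l=\lceil m/\bar m\rceil$. What remains is a translate of the vector with parameter $m/l\in[\bar m/2,\bar m]$, to which the first case applies. Conclude using $\tau\le n^C$ and monotonicity of moments. ∎

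**Lemma A.4.** *For each direction there is an event $\mathcal G$, determined by the batches, with $\mathbb P(\mathcal G^c)\le n^{-9}+2n^{-c\bar m}$ and the following properties. For $|z|\le\bar m$, we have $\mathbb E[e^{z\beta}\mathbf 1_{\mathcal G}]\le e^{Cz^2/n}$. On $\mathcal G$,*
$$|\beta|\le\tfrac14,\qquad\mathbb E'e^{z\xi}\le e^{Cz^2/n},\qquad\mathbb P'(|\xi|>\tfrac14)\le2n^{-c\bar m}.$$

*Proof.* Put $\kappa=20m/(\epsilon\bar m)$. Each $a(i)$ is a sum of independent $[0,1]$ variables with total mean at most $2m/n$. Chernoff's bound gives $\mathbb P(a(i)>\kappa)\le(2em/(n\kappa))^\kappa\le n^{-10}$.

Convex functions of a sample sum have no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence, for a zero-sum vector $y$,
$$\mathbb Ee^{\langle y,\mathbf 1_B\rangle}\le\Big(\frac1n\sum_ie^{y(i)}\Big)^b\le\exp\Big(\frac b{2n}\|y\|^2e^{\|y\|_\infty}\Big).$$
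Let $y_t$ be zero-sum vectors determined by $B_0,\dots,B_{t-1}$, with $\|y_t\|^2\le2\tau^2$ and $\|y_t\|_\infty\le\kappa$. Applying the last bound successively shows that $X=\tau^{-2}\sum_t\lambda^t\langle y_t,\mathbf 1_{B_t}\rangle$ satisfies
$$\mathbb Ee^{zX}\le\exp\Big(\frac{2z^2}ne^{80|z|/(\epsilon\bar m)}\Big)\qquad(z\in\mathbb R).\tag{3}$$
Taking $z=\pm\epsilon^2\bar mL/320$ yields $\mathbb P(|X|>1/8)\le2n^{-c\bar m}$.

Choose $y_t$ to be the sum of the first $t$ terms of $\bar a$ until one of the two norm constraints first fails, and zero from then on. Define
$$\mathcal G=\{\|a\|_\infty\le\kappa,\ |X|\le1/8\}.$$
On $\mathcal G$ the sup-norm constraint never fails. Failure of the Euclidean constraint would force $2X>1$, by expansion of the squared norm. Thus no stopping occurs on $\mathcal G$, and $\beta=2X$ there. This proves the claims about $\beta$.

For $\xi$, apply (3) and its tail bound to the primed batches with the constant choice $y_t=\bar a$. ∎

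## B Omitted Proofs in Section 3

### B.1 Proof of Theorem 3.1

Suppose $h(V\mid S)$ is finite. Given $S$ and $B_0$, the vector $V$ is a translate of $\operatorname{diag}(\lambda_j)$ times a copy of $V$. Hence
$$h(V\mid S)\le\mathsf H(B_0)+h(V\mid S,B_0)=\log\tbinom nb+h(V\mid S)-b\theta.$$
This forces $\theta\le\log(n/b)+1$ and proves the second statement.

By Lemma A.1, it remains to show $\Delta\ge\Phi-Cd\log L$. We may assume $\theta\le L+1$ and $\Phi>0$. Then $\theta>\epsilon L$, so $b\le d/\theta\le Cd/L$.

Let $k$ attain the maximum in (2). Define
$$g(x)=\int_x^k\frac{dy}{m_{\lceil y\rceil}}\quad(0\le x\le k),\qquad u_j=\min_{0\le x\le k}\Big\{g(x)+\frac x{m_j}\Big\}.$$
The $m_j$ are nondecreasing, so the minimum is attained at $x=j\wedge k$. Therefore
$$\sum_ju_j=\sum_{j\le k}g(j)+\sum_j\frac{j\wedge k}{m_j}.\tag{4}$$

**The description.** Starting from $t=0$, divide time into consecutive bins. A bin starting at $t_r$ contains $\lceil de^{-g(bt_r)}/(bL)\rceil$ steps, and we open a bin whenever $bt_r<k$. The number $N_r$ of draws in bin $r$ satisfies
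$$(d/L)e^{-g(bt_r)}\le N_r\le Cd/L.$$
In total the bins contain at most $k+Cd/L\le3d$ draws.

Let $Y$ record the multiset of indices drawn in each bin. There are at most $(2en/N_r)^{N_r}$ choices for bin $r$, so
$$\mathsf H(Y)\le\sum_rN_r\Big(\log\frac{2enL}d+g(bt_r)\Big).$$
Because $g$ decreases, its Riemann sum is at most $\sum_{j\le k}g(j)+g(0)(1+Cd/L)$. Also $g(0)\le\theta\le\min(d,L+1)$. Thus
$$\mathsf H(Y)\le k\log\frac nd+\sum_{j\le k}g(j)+Cd\log L.\tag{5}$$

**The prediction.** Form $\hat a_j$ from $\bar a_j$ by replacing $\lambda_j^t$ with $\lambda_j^{t_r}$ in bin $r$, and with zero beyond the bins. This vector is a function of $Y$. Within bin $r$, each coefficient changes by at most
$$\frac d{m_j}e^{-g(bt_r)-bt_r/m_j}\le\frac d{m_j}e^{-u_j}.$$
The discarded tail has mean squared norm at most $m_je^{-2k/m_j}\le m_je^{-2u_j}$. Since the centered batches are independent,
$$\frac{\mathbb E\|\bar a_j-\hat a_j\|^2}{\tau_j^2}\le4e^{-2u_j}\Big(1+3\frac{d^3}{m_j^3}\Big)\le12e^{-2u_j}\Big(1+\frac d{m_j}\Big)^3.$$

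Now use $h(V\mid S)\le\mathsf H(Y)+h(V\mid S,Y)$. Subtract the prediction $\langle\hat a_j,Z^j\rangle/\tau_j$ from $V_j$ and apply Gaussian maximality. This gives
$$\Delta\ge\sum_ju_j-\mathsf H(Y)-Cd-\frac32\sum_j\log\Big(1+\frac d{m_j}\Big).$$
By concavity, the last sum is at most $d\log(1+\theta)$. Equations (2), (4) and (5) finish the proof. ∎

### B.2 Proof of Theorem 3.2

By Theorem 3.1, we may assume $\theta\le L+1$. All directions share the same $a$ and $m=d/\theta$. Lemma A.1 gives $\mathcal J\le Cd^2/n$. Independence and symmetry of the examples give $I(W;S)\ge nI(W;Z_1)$.

Given the batches, $Y=W/\|a\|$ is standard Gaussian, and
$$Z_1=rY+\sqrt{1-r^2}\,\tilde Y,\qquad r=a(1)/\|a\|\ge0,$$
where $\tilde Y$ is an independent standard Gaussian vector. Put $r_0=1/(4\sqrt m)$. Let $E$ be the event that the cosine between $W$ and $Z_1$ is at least $r_0/4$.

The conditional probability $\psi(r)$ of $E$ is nondecreasing, because adding a positive multiple of $Y$ to a vector cannot decrease its cosine with $Y$. The cap $\{x_1\ge t\}$ of the unit sphere has measure at most $e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). Hence $\psi(0)\le e^{-\theta/512}\le1/4$.

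Both $r_0\sqrt d=\sqrt\theta/4$ and $d\ge\theta$ are large. At $r=r_0$, Chebyshev's inequality therefore gives $\langle Z_1,Y\rangle/\|Y\|\ge r_0\sqrt d/2$ and $\|Z_1\|\le2\sqrt d$ with joint probability at least $3/4$. So $\psi(r_0)\ge3/4$.

Since $\mathbb E\|a\|^2\le m+4m^2/n\le2m$, we have $\|a\|^2\le4m$ with probability at least $1/2$. The steps with $\lambda^t\ge1/2$ place total weight at least $m/2$ on coordinates with $a(i)\ge1/2$. When $\|a\|^2\le4m$, Cauchy–Schwarz shows that there are at least $m/16$ such coordinates. By symmetry, $\mathbb P(r\ge r_0)\ge m/(32n)$.

Thus $E$ has probability $\psi(0)$ under $P_W\otimes P_{Z_1}$, and at least $\psi(0)+\delta$ under the joint law, where $\delta=m/(64n)\le e^{-c\theta}$. Relative entropy dominates squared Hellinger distance, so
$$I(W;S)\ge\frac{n\delta^2}{4(\psi(0)+\delta)}\ge c\,\frac{d^2}n\,\frac{e^{c\theta}}{\theta^2}.$$
Decreasing $c$ absorbs the factor $\theta^{-2}$. ∎

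## C Omitted Proofs in Section 4

### C.1 A Counting Lemma

Put $M=dL^2$ and $\rho=\sqrt d/L$. Call direction $j$ *fast* if $m_j\le M$, and let $1,\dots,d'$ be the fast directions. In this subsection $d'\ge1$, so $b\le M$.

For $u\in\mathbb Z_{\ge0}^{d'}$, write $|u|=\sum_ju_j$. On tuples $\mathbf y=(y_1,\dots,y_{d'})$ define the seminorm
$$\|\mathbf y\|_u=\max_{j:\,u_j\ge1}e^{u_j}\|y_j\|/\rho,$$
with an empty maximum equal to zero. Write $\mathbf a=(a_1,\dots,a_{d'})$.

**Lemma C.1.** *Suppose $\theta\le\log(n/b)-C_0$ for a sufficiently large $C_0=C_0(\epsilon)$. There are a $\sigma$-field $\mathcal R$ and an $\mathcal R$-measurable $\Xi\ge0$ with $\mathbb E\Xi\le Cd$ such that, for every $u$,*
$$\sup_{\mathbf y}\mathbb P(\|\mathbf a-\mathbf y\|_u\le1\mid\mathcal R)\le Q_u\triangleq\exp\big(-(1+3/L)|u|+\Phi+Cd\log L+\Xi\big).$$

*Proof.* **Step 1: reveal repetitions.** Order each batch at random and number the draws $x=1,2,\dots$ backwards in time. Draw $x$ belongs to step $t(x)=\lceil x/b\rceil-1$ and has weight $\lambda_j^{t(x)}\ge e^{-x/m_j}$. Divide the draws into blocks $0,1,\dots$ of length $N=b\lceil ML^2/b\rceil\le2dL^4$.

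Let $\mathcal R$ reveal the position and value of every draw whose index occurs more than once in its block. Let $r_l$ count these draws in block $l$, and call the other draws *free*. Given $\mathcal R$, the blocks are independent. In each block, the free draws form a uniform injection into the indices not revealed in that block.

Each draw repeats an earlier draw of its block with conditional probability at most $2N/n$, and $r_l$ is at most twice the number of such repeats. Hence
$$\mathbb Ee^{\epsilon Lr_l/4}\le\exp(2N^2n^{\epsilon/2-1})\le e^d.$$
Set $\Xi=\sup_{l\ge0}\{L(r_0+\dots+r_l)-lN\}$. Then $\mathbb Ee^{\epsilon\Xi/4}\le\sum_le^{(l+1)d-\epsilon lN/4}\le2e^d$, so $\mathbb E\Xi\le Cd$.

**Step 2: price each draw.** Fix $u$, and define the margin $g_j(x)=u_j-x/m_j$. Draw $x$ may be *charged* to a fast direction $j$ if $g_j(x)\ge0$, which implies $u_j\ge1$. Its price is then
$$p(x)=\min\{\log(n/b),\ \log(n/M)+g_j(x)\}\in[0,L].$$
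We claim that if draws $1,\dots,X$ are charged to at most $L+3$ distinct directions, then
$$\log\mathbb P(\|\mathbf a-\mathbf y\|_u\le1\mid\mathcal R)\le-\sum_{x\le X}p(x)+C(X+d)+\Xi.\tag{6}$$

Fix $\mathcal R$, a block, and the contents of all lower-numbered blocks. Call an injection for this block *admissible* if some choice of the remaining blocks gives $\|\mathbf a-\mathbf y\|_u\le1$. If there is none, the conditional probability is zero. Otherwise fix an admissible $f_0$ and let $f$ be any admissible injection, each with such a completion.

In each direction $j$ that is used, the two completed vectors differ in norm by at most $2\rho e^{-u_j}$. They therefore differ by more than $e^{-u_j}/4$ in at most $64\rho^2$ coordinates. Call a free draw $x$ *exceptional* if $f(x)$ is such a coordinate for some used direction. Since $f$ is injective, at most $64\rho^2(L+3)\le Cd/L$ draws are exceptional.

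Call a draw *late* if fewer than $3ML$ positions follow it in its block. Consider a charged free draw $x$ that is neither late nor exceptional. Let $j$ be its direction and $t=t(x)$.

Higher-numbered blocks contribute between $0$ and $2Mn^{-3}\lambda_j^t\le n^{-2}\lambda_j^t$ to each coordinate. Under $f$, the free draws of this block contribute exactly $\lambda_j^t$ to coordinate $f(x)$. It follows that $f_0$ must also draw the index $f(x)$, at a step $t'$ with
$$|\lambda_j^{t'-t}-1|\le\tfrac14e^{-g_j(x)}+n^{-2}\le\tfrac12.$$
Thus $b|t'-t|\le m_j(\frac12e^{-g_j(x)}+2n^{-2})$. This confines $f(x)$ to a set determined by $f_0$, of size at most
$$3\max(b,Me^{-g_j(x)})=3ne^{-p(x)}.$$

When the injection is exposed one draw at a time, at least $n/2$ indices remain available. Each such constraint therefore has conditional probability at most $6e^{-p(x)}$. A union bound over the exceptional set costs a factor $2$ per charged draw. Each revealed, late or exceptional draw loses at most $L$ from the sum of prices.

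Multiply these bounds over the blocks that meet $\{1,\dots,X\}$. There are at most $1+X/N$ such blocks, and at most $4X/L$ charged draws are late. The revealed draws lose at most $\Xi+X$ in total. This proves (6).

**Step 3: choose the charges.** Let $x_0$ be the last draw at which some margin is at least $\log(M/b)$. Let $x_1\ge x_0$ be the last draw at which some margin is nonnegative. Each is zero if no such draw exists. Otherwise let $j_0$ and $j_1$, respectively, be directions attaining them.

Charge draws $1,\dots,x_0$ to $j_0$, at price $\log(n/b)$ each.

Put $k=(x_1-x_0)\wedge d'$ and $D=\lceil d/L\rceil$. Let $\hat\jmath=D\lceil j/D\rceil$, and group the fast directions by the value of $\hat\jmath$. There are at most $L+1$ groups. In each group choose a leader with the largest margin at $x_0+\hat\jmath$.

For $j\le k$, charge draw $x_0+j$ to either $j_1$ or the leader of $j$'s group, whichever has the larger margin there. That margin is nonnegative, is less than $\log(M/b)$, and is at least $g_j(x_0+\hat\jmath)$. Hence
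$$p(x_0+j)\ge\log\frac nM+u_j-\frac{x_0+\hat\jmath}{m_j}.$$
If $k<j\le d'$, then $x_1=x_0+k$, so $u_j<(x_0+k+1)/m_j$. Summing with $X=x_0+k$ and using (2),
$$\begin{aligned}|u|-\sum_{x\le X}p(x)&\le x_0\Big(\theta-\log\frac nb\Big)+\sum_j\frac{j\wedge k}{m_j}+D\theta-k\log\frac nM\\&\le-C_0x_0+\Phi+Cd\log L.\end{aligned}$$
Here $D\theta\le2d$, because $\theta\le\min(d,L)$.

Finally, all margins at $x_0+1$ are less than $L$, so $|u|\le L(x_0+2d)$. Substitute the last two bounds into (6), and choose $C_0$ large enough to absorb every term proportional to $x_0$. ∎

### C.2 Proof of Theorem 4.1

By Theorem 3.1 and Lemma A.1, it suffices to show $\Delta\le\Phi+Cd\log L$. Put $s=d(L+1)$. Lemma A.2(a) and Hölder's inequality give
$$\Delta\le\frac d2+\frac L{L+1}\mathbb E\log\mathbb E'\prod_{j\le d'}\|v_j-v_j'\|^{-(1+1/L)}+\sum_{j>d'}\mathbb E\log Y_j,\tag{7}$$
where $Y_j=(\mathbb E'\|v_j-v_j'\|^{-s})^{1/s}$.

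**Slow directions.** For $j>d'$ we have $\bar m\ge dL^2$. On the event $\mathcal G$ of Lemma A.4, the condition $|\xi|\le1/4$ implies
$$\|v-v'\|\ge(\|v\|^2-\xi)/\|v\|\ge1/3.$$
By Cauchy–Schwarz and Lemmas A.3 and A.4,
$$\mathbb E[Y^s\mathbf 1_{\mathcal G}]\le3^s+2n^{Cs-c\bar m}\le4^s.$$
On $\mathcal G^c$, use $\log Y\le CL+Y/n^C$ together with $\mathbb EY\le n^C$. Since $\mathbb P(\mathcal G^c)\le1/n$, we obtain $\mathbb E\log Y\le C$.

**Fast directions.** We first remove the conditioning in Lemma C.1. Let $P_u(\mathbf y)=\mathbb P'(\|\mathbf a'-\mathbf y\|_u\le1/2)$.

For $t>0$, choose a maximal subset of $\{P_u\ge t\}$ whose points are more than $1$ apart. The balls of radius $1/2$ around these points are disjoint, so there are at most $1/t$ of them. The corresponding unit balls cover $\{P_u\ge t\}$. Lemma C.1 therefore gives
$$\mathbb P(P_u(\mathbf a)\ge zQ_u\mid\mathcal R)\le1/z\qquad(z>0).$$
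Put $\zeta=\sup_ue^{-|u|/L}P_u(\mathbf a)/Q_u$. Since $\sum_ue^{-|u|/L}\le(2L)^d$, a union bound gives $\mathbb P(\zeta>z)\le(2L)^d/z$. Thus $\mathbb E(\log\zeta)_+\le d\log(2L)+1$.

Define
$$U_j=\max\Big\{0,\Big\lfloor\log\frac\rho{2\|a_j-a_j'\|}\Big\rfloor\Big\},$$
which is almost surely finite by Lemma A.3. Then $\|\mathbf a'-\mathbf a\|_U\le1/2$. Since $\tau_j/\rho\le L^2$, we also have $\|v_j-v_j'\|^{-1}\le2eL^2e^{U_j}$. Summing over the values of $U$,
$$\mathbb E'\prod_{j\le d'}\|v_j-v_j'\|^{-(1+1/L)}\le L^{Cd}\sum_ue^{(1+1/L)|u|}P_u(\mathbf a)\le L^{Cd}\,\zeta\,e^{\Phi+\Xi}.$$
Taking logarithms and expectations and substituting into (7) finishes the proof. ∎

### C.3 Proof of Corollary 4.1

Assumption 1 holds for a sufficiently small $\epsilon$ and all large $n$. Since $m_j=d/\theta$, Lemma A.1 gives $\mathcal J=O(d^2/n)$. Moreover,
$$\Phi=\sum_{i=1}^d\Big(\frac{i\theta}d-\log\frac nd\Big)_+=\frac d{2\theta}\Big(\theta-\log\frac nd\Big)_+^2+O(\theta).$$
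Apply Theorems 3.1 and 4.1. ∎

### C.4 Proof of Theorem 4.2

By Lemma A.1, it suffices to show $\Delta\le Cd^2/n$. Define Hölder exponents by
$$\frac1{s_j}=\frac12\Big(\frac1d+\frac1{\theta m_j}\Big).$$
Then $\sum_j1/s_j=1$, $1\le s_j\le2d$, and $s_j/\bar m_j\le2\max(\theta,n^{-\epsilon/2})$. By taking $\theta$ small and $n$ large, we can make every $s_j/\bar m_j$ as small as needed, and hence every $\bar m_j$ as large as needed.

**One direction.** Work on $\mathcal G\cap\mathcal G'$, the event of Lemma A.4 for both copies. If $|\xi|\le1/4$, the Gaussian part of $q$ gives
$$K\le\frac{1}{1-1/n}\big((1-\xi)^2-\beta\beta'\big)^{-1/2}\le\exp\Big(\frac2n+\xi+C(\xi^2+\beta^2+\beta'^2)\Big).$$
For $A\ge1$ and $|y|\le1$, we have $e^{Ay^2}\le\cosh(2Ay)$, because $\log\cosh(2z)\ge\min(|z|,z^2)$. Hence
$$K^s\le e^{2s/n}\,e^{s\xi}\cosh(2Cs\xi)\cosh(2Cs\beta)\cosh(2Cs\beta').$$
Apply Hölder's inequality to the four random factors, and use $\cosh^4z\le\cosh4z$. By Lemma A.4, this region contributes at most $e^{Cs^2/n}$ to the expectation of $K^s$.

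If $|\xi|>1/4$, the Cauchy part of $q$ gives $K\le3n/\|v-v'\|$. By Cauchy–Schwarz and Lemmas A.3 and A.4, this region contributes at most $2n^{Cs-c\bar m}\le1/n$. Therefore
$$\mathbb E[K^s\mathbf 1_{\mathcal G\cap\mathcal G'}]\le e^{Cs^2/n}.$$

**All directions.** Let $\mathcal G_*=\bigcap_j\mathcal G_j$ and $p_*=\mathbb P(\mathcal G_*^c)\le n^{-7}$. Hölder's inequality gives
$$\log\mathbb E\Big[\prod_jK(v_j,v_j')\Bigm|\mathcal G_*\cap\mathcal G_*'\Big]\le\frac Cn\sum_js_j-2\log(1-p_*)\le C\frac{d^2}n.$$
We have $\mathbb E\beta_j=0$, $\mathbb E\beta_j^2\le2/(n-1)$, and $\log(1+\beta_j)\ge\beta_j-\beta_j^2$ on $\mathcal G_*$. Bounding $\mathbb E[\beta_j\mathbf 1_{\mathcal G_*^c}]$ by Cauchy–Schwarz yields $\mathbb E[\log\|v_j\|^2\mid\mathcal G_*]\ge-C/n$.

Lemma A.3 and Hölder's inequality also give $\mathbb E\prod_j\|v_j-v_j'\|^{-1}\le n^{Cd}$. We may thus apply Lemma A.2(b) conditionally on $\mathcal G_*$ and, if $p_*>0$, Lemma A.2(a) conditionally on its complement:
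$$-h(V\mid S,\mathcal G_*)\le-\tfrac d2\log(2\pi e)+Cd^2/n,\qquad-h(V\mid S,\mathcal G_*^c)\le CdL+2\log(1/p_*).$$
Conditioning does not increase entropy. Averaging these bounds with weights $1-p_*$ and $p_*$ gives $\Delta\le Cd^2/n$. ∎

### C.5 Proof of Lemma 4.1

The pair $(W_T,S)$ converges in law to $(W,S)$, with convergence of second moments. Lower semicontinuity of relative entropy gives the first inequality, and also $\limsup_Th(W_T)\le h(W)$.

Put $A=(\mathrm I_d-\eta H)^T$, the $T$-th power of the update matrix. We can write $W_T=Y+AW_0$ and $W=Y+A\tilde W$, where $\tilde W$ is a steady-state iterate and $Y,\tilde W,W_0$ are independent given $S$. Then
$$\begin{aligned}h(W\mid S)-h(W_T\mid S)&\le h(Y+A\tilde W+AW_0\mid S)-h(Y+AW_0\mid S)\\&=I(\tilde W;Y+A(\tilde W+W_0)\mid S)\\&\le I(\tilde W;\tilde W+W_0\mid S)\le\tfrac12\log\det(\mathrm I_d+\Lambda_0^{-1}\mathbb E\Lambda_S).\end{aligned}$$
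The last line uses data processing, Gaussian maximality and Jensen's inequality. Combining this with the bound on $h(W_T)$ proves the claim. ∎
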